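\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\htwo}{\mathcal{H}_2}
\newcommand{\hinf}{\mathcal{H}_\infty}

\begin{document}

\title{A Short Proof of Linear Convergence for Policy Iteration in
Continuous-time Mixed $\htwo/\hinf$ Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Cui and Molu on continuous-time mixed $\htwo/\hinf$ design
says that policy iteration converges linearly on each sublevel set of feasible
gains, when the state and input weights are positive definite and there is no
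cross term. We prove it from one matrix identity: a weighted harmonic mean of the
current and optimal cost matrices satisfies the Riccati inequality of the next
controller. The only result imported from control theory is the bounded real
lemma. The contraction holds in the positive semidefinite order, which is
stronger than the original trace inequality, and its factor is explicit. The same
identity shows that the iterates stay feasible and that the iteration is
input-to-state stable under sufficiently small update errors. For each fixed
feasible controller, the corresponding results for the inner loop follow by a
change of variables.
\end{abstract}

\begin{IEEEkeywords}
Policy iteration, Robust control, $\hinf$ control, Riccati inequalities,
Input-to-state stability.
\end{IEEEkeywords}

\section{Introduction}
Linear quadratic (LQ) problems have become a standard setting in which to ask how
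fast policy optimization (PO) converges~\cite{Fazel,Mohammadi,Zhang}. One
minimizes a cost $J(K)$ over a nonconvex set $\cK$ of feedback gains. Policy
iteration (PI)~\cite{Kleinman} does so by computing the cost matrix $P_K$ of the
current gain and then switching to the gain that is greedy for $P_K$. In mixed
$\htwo/\hinf$ design, $\cK$ includes a bound on a closed-loop $\hinf$ norm. This
complicates the analysis in two ways: $P_K$ solves a Riccati equation instead of
a linear one, and it can stay bounded as $K$ approaches the boundary of
$\cK$~\cite{Zhang,Pai}.

Earlier rate results for PI concern three settings.
(i)~For the discrete-time LQ regulator, global linear rates come from gradient
dominance~\cite{Fazel}, from contraction of the Riccati operator~\cite{Krauth},
or from bounds on the semidefinite cone~\cite{Lee}.
(ii)~For the continuous-time regulator, Kleinman~\cite{Kleinman} proved monotone
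and locally quadratic convergence, and Pang, Bian, and Jiang~\cite{Pang} proved
local input-to-state stability (ISS).
(iii)~For mixed design, Zhang, Hu, and Ba\c{s}ar~\cite{Zhang} showed that the
iterates remain feasible and converge at globally sublinear and locally quadratic
rates. Cui and Molu~\cite[Th.~1]{CuiMolu} improved the global rate to a linear
one: if $\Tr(P_{K_0}-P^\star)\le h$, where $P^\star$ is the optimal cost matrix,
then
\begin{equation}
\Tr(P_{K_{p+1}}-P^\star)\le\alpha(h)\Tr(P_{K_p}-P^\star)
\label{eq:trace}
\end{equation}
with $\alpha(h)<1$.\footnote{The printed statement has $\alpha(h)\in\mathbb R$,
but its conclusion of exponential stability requires $\alpha(h)<1$. We prove it
in this form.} A discrete-time version appears in~\cite{CuiBasarJiang}, and
similar estimates are used for stochastic $\hinf$ control in~\cite{SunJia}.

\textit{Our aim is a short proof of \eqref{eq:trace}.} The argument
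in~\cite{CuiMolu} first establishes feasibility and monotonicity, and then
compares both the decrease in cost and the optimality gap with the size of the
gain update. The first comparison uses a Taylor estimate for a Gramian integral.
The second uses a Kronecker-product operator and the implicit function theorem
near the optimum, and a separate, non-explicit lower bound away from it.

The proof below needs neither comparison. \textit{It writes down an upper bound
for the next cost matrix and checks it by substitution.} The bound is suggested
by the classical fact that the state-feedback Riccati inequality is convex in the
inverse of its unknown~\cite{Khargonekar,Boyd}. This convexity has already been
used in PO, by Mohammadi et al.~\cite{Mohammadi} to obtain rates for gradient
methods on the LQ regulator, and by Pai et al.~\cite{Pai} to show that stationary
points of the mixed problem are globally optimal. What we add is the observation
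that the convexity gap, a quadratic form in the state weight, absorbs the
mismatch between the PI gain and the gain that is greedy for the harmonic mean.

\textbf{Contributions}: Under Assumption~\ref{ass} (positive definite weights, no
cross term, and $\cK\neq\emptyset$), we obtain the following.
\begin{itemize}
\item A one-step bound (Lemma~\ref{lm:step}) gives feasibility, monotonicity, the
existence of $P^\star$, and \eqref{eq:trace}. The last holds as a matrix
inequality with an explicit $\alpha(h)$ (Theorem~\ref{thm:outer}).
\item With one more term, the same computation gives ISS of the outer loop under
small update errors (Theorem~\ref{thm:outerISS}).
\item For a fixed $K\in\cK$, the inner loop is an instance of the outer loop, so
its rate and robustness need no new estimates (Theorems~\ref{thm:inner}
and~\ref{thm:innerISS}).
\end{itemize}
The four theorems carry the same numbers as their counterparts in~\cite{CuiMolu}.
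We do not treat the data-driven estimator of that paper, or the uniformity of the
inner loop with respect to $K$.

\textbf{Notations}: For real symmetric matrices, $X\preceq Y$ ($X\prec Y$) means
that $Y-X$ is positive semidefinite (definite). We write $\norm{\cdot}$ for the
spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, $\lambda_{\min}$ for the
least eigenvalue, and $[M]_R:=M^\top RM$.

\textbf{Paper Structure}: Section~\ref{sec:back} expresses the problem through
Riccati inequalities. The main theorem is proved in \S\ref{ssec:outer}, and the
rest of \S\ref{sec:PI} covers the inner loop and inexact updates. A scalar
example is worked out in \S\ref{sec:example}. Two standard matrix facts are
proved in the appendix.

\section{PO: Riccati Inequalities Connection}
\label{sec:back}
Consider the system
\[
\mathrm dx=(Ax+Bu)\,\mathrm dt+D\,\mathrm dw,\qquad z=Cx+Eu,
\]
under the feedback $u=-Kx$. Put $A_K=A-BK$ and
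$T_{zw}(K)=(C-EK)(sI-A_K)^{-1}D$. For a given $\gamma>0$, the feasible gains are
\[
\cK=\{K: A_K\text{ is Hurwitz},\ \norm{T_{zw}(K)}_{\hinf}<\gamma\}.
\]

\begin{assumption}\label{ass}
$Q:=C^\top C\succ0$, $R:=E^\top E\succ0$, $E^\top C=0$, and $\cK\neq\emptyset$.
\end{assumption}

This assumption is in force throughout. Each of its conditions is among the
hypotheses of~\cite[Th.~1]{CuiMolu}.\footnote{Assumption~1 of~\cite{CuiMolu} also
lists $DD^\top=0$. We do not impose this condition; $D$ is arbitrary.}
Set $S=BR^{-1}B^\top$ and $G=\gamma^{-2}DD^\top$. For symmetric $X$, define
\begin{align*}
\cR(X)&=A^\top X+XA+Q-XSX+XGX,\\
F_K(X)&=A_K^\top X+XA_K+Q+K^\top RK+XGX.
\end{align*}
Completing the square gives
\begin{equation}
F_K(X)=\cR(X)+[K-R^{-1}B^\top X]_R\succeq\cR(X).
\label{eq:square}
\end{equation}

\begin{proposition}[Bounded Real Lemma
{\cite[Cor.~13.24]{Zhou}, \cite[Lemma~A.1]{Zhang}}]\label{prop:brl}
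A gain $K$ lies in $\cK$ if and only if $F_K(X)\prec0$ for some $X\succ0$. In
that case $F_K(P)=0$ has exactly one symmetric solution $P_K$ for which
$A_K+GP_K$ is Hurwitz, and $P_K\succeq0$.
\end{proposition}

We also use the usual comparison principle, proved in the appendix.

\begin{lemma}[Comparison]\label{lm:compare}
If $K\in\cK$ and $F_K(X)\preceq0$, then $P_K\preceq X$.
\end{lemma}

Now let
\[
\cX=\{X\succeq0:\cR(X)\preceq0\}.
\]
Every $X\in\cX$ is positive definite, because $Xv=0$ implies
$v^\top Qv=v^\top\cR(X)v\le0$. By \eqref{eq:square} and
Proposition~\ref{prop:brl}, $\cX$ contains $P_K$ for each $K\in\cK$, as well as
some $X_0$ with $\cR(X_0)\prec0$. We fix such an $X_0$.

As in~\cite{CuiMolu}, $P^\star$ is the least positive semidefinite solution of
the game Riccati equation $\cR(P)=0$, and $K^\star=R^{-1}B^\top P^\star$. The
existence of $P^\star$ is part of Lemma~\ref{lm:mono} below.

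\section{Policy Iteration via Harmonic Means}
\label{sec:PI}
Starting from $K_0\in\cK$, the outer loop alternates evaluation and improvement:
\begin{equation}
P_p=P_{K_p},\qquad K_{p+1}=R^{-1}B^\top P_p .
\label{eq:outer}
\end{equation}

\subsection{Outer Loop Feasibility, Optimality, and Rate}
\label{ssec:outer}
We begin with a bound for one improvement step. Since $Q\succ0$, its hypothesis
\eqref{eq:alpha} holds for all $\alpha$ close enough to $1$, uniformly over
bounded sets of $P$.

\begin{lemma}[One Improvement Step]\label{lm:step}
Let $P\in\cX$ and $K'=R^{-1}B^\top P$, and let $\alpha\in[0,1)$ satisfy
\begin{equation}
(1-\alpha)PSP\preceq\alpha Q .
\label{eq:alpha}
\end{equation}
Then $K'\in\cK$, and
\begin{equation}
P_{K'}\preceq\alpha P+(1-\alpha)X\quad\text{for every }X\in\cX .
\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
For $Y\succ0$, let
\[
\Phi(Y):=Y\cR(Y^{-1})Y=AY+YA^\top-S+G+YQY .
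\]
Given $X\in\cX$, take
\[
Y=\alpha P^{-1}+(1-\alpha)X^{-1},\qquad N=X^{-1}-P^{-1}.
\]
The map $\Phi$ is affine apart from the term $YQY$, so
\begin{equation}
\begin{split}
\Phi(Y)={}&\alpha\Phi(P^{-1})+(1-\alpha)\Phi(X^{-1})\\
&-\alpha(1-\alpha)NQN .
\end{split}
\label{eq:convex}
\end{equation}
Also, $K'Y-R^{-1}B^\top=K'(Y-P^{-1})=(1-\alpha)K'N$ and $[K']_R=PSP$. Multiplying
\eqref{eq:square} by $Y$ on both sides, and then using \eqref{eq:convex} and
\eqref{eq:alpha}, we get
\begin{equation}
\begin{split}
YF_{K'}(Y^{-1})Y&=\Phi(Y)+(1-\alpha)^2NPSPN\\
&\preceq\alpha\Phi(P^{-1})+(1-\alpha)\Phi(X^{-1})\\
&\preceq0 .
\end{split}
\label{eq:key}
\end{equation}
For $X=X_0$ the last inequality is strict, so $K'\in\cK$ by
Proposition~\ref{prop:brl}. For any $X\in\cX$, Lemma~\ref{lm:compare} and the
harmonic--arithmetic mean inequality (Lemma~\ref{lm:means}) then give
$P_{K'}\preceq Y^{-1}\preceq\alpha P+(1-\alpha)X$.
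\end{proof}

The qualitative behavior of \eqref{eq:outer}, known from~\cite{Zhang}, is a
direct consequence.

\begin{lemma}[Monotone Convergence]\label{lm:mono}
The matrix $P^\star$ exists and is the least element of $\cX$. For every
$K_0\in\cK$, all $K_p$ lie in $\cK$, and $P_p$ decreases to $P^\star$.
\end{lemma}

\begin{proof}
Lemma~\ref{lm:step} with $X=P=P_p$ gives $K_{p+1}\in\cK$ and
$P_{p+1}\preceq P_p$. Hence $P_p$ has a limit $P_\infty\succeq0$, and
$K_p\to R^{-1}B^\top P_\infty$. Letting $p\to\infty$ in $F_{K_p}(P_p)=0$ and
using \eqref{eq:square} yields $\cR(P_\infty)=0$. One $\alpha<1$ satisfies
\eqref{eq:alpha} for all the $P_p$, so in the limit \eqref{eq:step} reads
$P_\infty\preceq\alpha P_\infty+(1-\alpha)X$. Thus $P_\infty\preceq X$ for every
$X\in\cX$.
\end{proof}

For $h>0$, define $\cK_h=\{K\in\cK:\Tr(P_K-P^\star)\le h\}$ and
\[
\kappa(h)=\frac{\norm{S}\,(\norm{P^\star}+h)^2}{\lambda_{\min}(Q)},\qquad
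\alpha(h)=\frac{\kappa(h)}{1+\kappa(h)}<1 .
\]

\begin{theorem}\label{thm:outer}
Let Assumption~\ref{ass} hold, $h>0$, and $K_0\in\cK_h$. Then, for all $p\ge0$,
$K_p\in\cK_h$ and
\begin{equation}
0\preceq P_{p+1}-P^\star\preceq\alpha(h)\,(P_p-P^\star).
\label{eq:main}
\end{equation}
In particular, \eqref{eq:trace} holds, and
$\norm{P_p-P^\star}\le\alpha(h)^p\norm{P_0-P^\star}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:mono}, $P^\star\preceq P_p\preceq P_0$. So $K_p\in\cK_h$ and
$\norm{P_p}\le\norm{P^\star}+h$. Therefore $P_pSP_p\preceq\kappa(h)Q$, which is
\eqref{eq:alpha} with $\alpha=\alpha(h)$. Apply \eqref{eq:step} with $P=P_p$ and
$X=P^\star$.
\end{proof}

\begin{remark}
Lemma~\ref{lm:step} with $P=X=P^\star$ gives $K^\star\in\cK$ and
$P_{K^\star}\preceq P^\star$, with equality by Lemma~\ref{lm:mono}. Hence
$P^\star$ is also the stabilizing solution of $\cR(P)=0$. Because \eqref{eq:main}
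is a matrix inequality, the gap in the mixed-design cost $\Tr(P_KDD^\top)$
contracts by the same factor, even when $DD^\top$ is singular.
\end{remark}

\subsection{Inner Loop Stability and Rate}
Fix $K\in\cK$. The inner loop computes $P_K$ by PI for the maximizing player.
Call a gain $L$ \emph{stabilizing} if $A_{K,L}:=A_K+DL$ is Hurwitz. For such $L$,
let $P_{K,L}$ solve the Lyapunov equation $\Lambda_L(P)=0$, where
\[
\Lambda_L(P)=A_{K,L}^\top P+PA_{K,L}+Q+K^\top RK-\gamma^2L^\top L .
\]
The iteration is
\begin{equation}
L_{q+1}=\gamma^{-2}D^\top P_{K,L_q}.
\label{eq:inner}
\end{equation}

We use the classical device of shifting a quadratic cost by a solution of the
associated Riccati inequality (cf.~\cite{Willems}). Choose $W\succ0$ with
$F_K(W)\prec0$, and mark with bars the objects of \S\ref{sec:back} for the data
\begin{gather*}
\bar A=A_K+GW,\qquad\bar B=D,\qquad\bar D=0,\\
\bar Q=-F_K(W),\qquad\bar R=\gamma^2I,
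\end{gather*}
with no cross term.

\begin{lemma}[Reduction to the Outer Loop]\label{lm:shift}
The barred problem satisfies Assumption~\ref{ass}. Under the substitution
$\bar K=\gamma^{-2}D^\top W-L$,
\begin{enumerate}
\item $\bar K\in\bar\cK$ if and only if $L$ is stabilizing;
\item in that case $\bar P_{\bar K}=W-P_{K,L}$, and \eqref{eq:inner} becomes the
iteration \eqref{eq:outer} for the barred problem;
\item $\bar P^\star=W-P_K$, so that $\bar P_{\bar K}-\bar P^\star=P_K-P_{K,L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\bar A-\bar B\bar K=A_{K,L}$ and $\bar D=0$, which proves 1). The
weights $\bar Q$, $\bar R$ are positive definite and $L=0$ is stabilizing, so
Assumption~\ref{ass} holds.

Expanding the square gives $\bar Q+\bar K^\top\bar R\bar K=-\Lambda_L(W)$. Hence
$\bar F_{\bar K}(W-P)=-\Lambda_L(P)$ for all symmetric $P$, and so
$\bar P_{\bar K}=W-P_{K,L}$. The improved gain
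$\bar R^{-1}\bar B^\top\bar P_{\bar K}$ is then
$\gamma^{-2}D^\top W-\gamma^{-2}D^\top P_{K,L}$. This proves 2).

Finally, $L=\gamma^{-2}D^\top P_K$ is stabilizing and satisfies
$\Lambda_L(P_K)=F_K(P_K)=0$. It is therefore a fixed point of \eqref{eq:inner}
with $P_{K,L}=P_K$. Lemma~\ref{lm:mono}, applied to the corresponding constant
barred sequence, gives 3).
\end{proof}

\begin{theorem}\label{thm:inner}
Let Assumption~\ref{ass} hold, $K\in\cK$, and $h>0$. There is
$\beta=\beta(K,h)\in[0,1)$ such that, if $L_0$ is stabilizing and
$\Tr(P_K-P_{K,L_0})\le h$, then every $L_q$ is stabilizing and
\[
0\preceq P_K-P_{K,L_{q+1}}\preceq\beta\,(P_K-P_{K,L_q}).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:shift}, this is Theorem~\ref{thm:outer} for the barred problem.
\end{proof}

\begin{remark}
The choice $h=\Tr P_K$ covers every stabilizing $L_0$ with $P_{K,L_0}\succeq0$,
including $L_0=0$. For these initial gains, $\beta$ depends only on $K$ and the
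problem data.
\end{remark}

\subsection{Robustness to Inexact Updates}
\subsubsection{Errors in the Minimizing Controller}
Suppose that \eqref{eq:outer} is replaced by
\[
\hat P_p=P_{\hat K_p},\qquad
\hat K_{p+1}=R^{-1}B^\top\hat P_p+\tilde K_{p+1}.
\]
To make room for the errors $\tilde K_p$ in \eqref{eq:key}, we move $X$ slightly
from $P^\star$ toward $X_0$. Put $\hat\alpha=2\kappa(h)/(1+2\kappa(h))$.

\begin{theorem}\label{thm:outerISS}
Let Assumption~\ref{ass} hold and $h>0$. There are $f(h),c(h)>0$ such that, if
$\hat K_0\in\cK_h$ and $\delta:=\sup_p\norm{\tilde K_p}\le f(h)$, then every
$\hat K_p$ lies in $\cK_h$ and
\[
0\preceq\hat P_p-P^\star\preceq
\hat\alpha^p(\hat P_0-P^\star)+c(h)\,\delta^2(X_0-P^\star).
\]
Thus the outer loop is small-disturbance ISS.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:outer} we may assume $\delta>0$. Set
\begin{gather*}
\mu=\lambda_{\min}(-\Phi(X_0^{-1}))>0,\qquad
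\rho=\norm{R}\,\norm{(P^\star)^{-1}}^2,\\
c(h)=\frac{3\rho}{(1-\hat\alpha)\mu},\qquad\theta=c(h)\,\delta^2 .
\end{gather*}
Choose $f(h)$ so that $\delta\le f(h)$ forces $\theta\le1$ and
$\theta\Tr(X_0-P^\star)\le h$. Define $X$ by
$X^{-1}=(1-\theta)(P^\star)^{-1}+\theta X_0^{-1}$. By \eqref{eq:convex} and
Lemma~\ref{lm:means},
\[
\Phi(X^{-1})\preceq-\theta\mu I,\qquad X\preceq P^\star+\theta(X_0-P^\star).
\]
In particular, $X\in\cX$.

Suppose that $\hat K_p\in\cK_h$. Take $P=\hat P_p$, and define $K'$, $Y$, $N$ as
in Lemma~\ref{lm:step} and its proof, with $\hat\alpha$ in place of $\alpha$.
Since $PSP\preceq\kappa(h)Q$, we have $2(1-\hat\alpha)PSP\preceq\hat\alpha Q$.
Since $P,X\succeq P^\star$, we have $Y\preceq(P^\star)^{-1}$. Now
\[
\hat K_{p+1}Y-R^{-1}B^\top=(1-\hat\alpha)K'N+\tilde K_{p+1}Y .
\]
Using $[U+V]_R\preceq2[U]_R+2[V]_R$, the computation \eqref{eq:key} becomes
\begin{align*}
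&YF_{\hat K_{p+1}}(Y^{-1})Y\\
&\quad\preceq\Phi(Y)+2(1-\hat\alpha)^2NPSPN+2\rho\delta^2I\\
&\quad\preceq-(1-\hat\alpha)\theta\mu I+2\rho\delta^2I=-\rho\delta^2I\prec0 .
\end{align*}
So $\hat K_{p+1}\in\cK$ by Proposition~\ref{prop:brl}, and
$\hat P_{p+1}\succeq P^\star$ by Lemma~\ref{lm:mono}. Lemmas~\ref{lm:compare}
and~\ref{lm:means} give
\[
\hat P_{p+1}-P^\star\preceq
\hat\alpha(\hat P_p-P^\star)+(1-\hat\alpha)\theta(X_0-P^\star).
\]
The right side has trace at most $h$, so $\hat K_{p+1}\in\cK_h$. By induction
this inequality holds for all $p$, and iterating it proves the claim.
\end{proof}

\subsubsection{Errors in the Maximizing Controller}
Suppose that \eqref{eq:inner} is replaced by
$\hat L_{q+1}=\gamma^{-2}D^\top P_{K,\hat L_q}+\tilde L_{q+1}$.

\begin{theorem}\label{thm:innerISS}
Let Assumption~\ref{ass} hold, $K\in\cK$, and $h>0$. There are
$\hat\beta\in[0,1)$ and $e,c'>0$, depending on $K$ and $h$, with the following
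property. If $\hat L_0$ is stabilizing, $\Tr(P_K-P_{K,\hat L_0})\le h$, and
$\delta:=\sup_q\norm{\tilde L_q}\le e$, then every $\hat L_q$ is stabilizing and
\[
\norm{P_K-P_{K,\hat L_q}}_F\le\hat\beta^q\Tr(P_K-P_{K,\hat L_0})+c'\delta^2 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:shift}, this iteration is the inexact outer loop of the barred
problem, with errors $-\tilde L_q$. Apply Theorem~\ref{thm:outerISS}, take
traces, and use $\norm{Z}_F\le\Tr Z$ for $Z\succeq0$.
\end{proof}

\section{Numerical Example}
\label{sec:example}
Take a scalar state, with $A=0$, $B=D=Q=R=1$, and $\gamma^2=2$. Then
\[
\cK=(1,\infty),\quad P_K=2K-\sqrt{2K^2-2},\quad P^\star=\sqrt2 .
\]
From $K_0=3$ we get $P_0=2$ and $P_1=4-\sqrt6\approx1.551$. The least $\alpha$
allowed by \eqref{eq:alpha} at $P=P_0$ is $4/5$. With $X=P^\star$, the harmonic
and arithmetic means that bound $P_1$ in Lemma~\ref{lm:step} are about $1.847$
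and $1.883$. The factor is thus not sharp, and it does not capture the local
quadratic rate of~\cite{Zhang}.

Note also that $P_K\to2$ as $K\downarrow1$, while $1\notin\cK$. So $\cK_h$ is not
compact when $h>2-\sqrt2$. Compactness of $\cK_h$ is invoked in the proof
of~\cite[Lemma~12]{CuiMolu}, on which the outer-loop ISS theorem of that paper
rests. The proofs above do not use it.

\section*{Appendix A: Standard Lemmas and Their Proofs}

\begin{proof}[Proof of Lemma~\ref{lm:compare}]
Let $Z=X-P_K$ and $M=A_K+GP_K$. Since $F_K(P_K)=0$,
\[
M^\top Z+ZM=F_K(X)-ZGZ\preceq0 .
\]
Hence $t\mapsto e^{M^\top t}Ze^{Mt}$ is nonincreasing. It starts at $Z$ and tends
to $0$, because $M$ is Hurwitz. So $Z\succeq0$.
\end{proof}

\begin{lemma}[Harmonic and Arithmetic Means; see~\cite{Bhatia}]\label{lm:means}
For $U,V\succ0$ and $t\in[0,1]$,
\[
\bigl(tU^{-1}+(1-t)V^{-1}\bigr)^{-1}\preceq tU+(1-t)V .
\]
\end{lemma}

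\begin{proof}
The matrix
\[
t\begin{bmatrix}U&I\\I&U^{-1}\end{bmatrix}
+(1-t)\begin{bmatrix}V&I\\I&V^{-1}\end{bmatrix}
\]
is positive semidefinite, since both summands are. Take the Schur complement of
its lower right block.
\end{proof}

\end{document}
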